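# Rates of convergence for tie-breaking in infinite dimensional mathematical programming

Claude

*Autonomous unpublished manuscript*

Finite dimensional approximations to a doubly infinite mathematical program often yield sets of candidate solutions that converge, in the Hausdorff metric, to a set of optimal solutions. We ask how much of the speed of this convergence survives when one point must be chosen from each set. We give a randomized tie-breaking algorithm which uses only the sets seen so far and one random number. Whenever the sets converge, its choices converge almost surely to an optimal solution, with expected error at most an absolute constant times the largest remaining Hausdorff error. No convexity, uniqueness or bound on dimension is needed. If the limit set is convex, the algorithm can be made deterministic. For nonconvex programs, no deterministic rule has a uniform error bound that tends to zero with the Hausdorff error. Memory is also needed. For convex programs with boundedly many variables per period, in the harmonically weighted metric suggested by Schochetman and Smith, the nearest-point rule has worst-case Hölder exponent 1/2, and the best rule that looks only at the current set has exponent 2/3. A production smoothing model illustrates the results.

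*Key words:* Solution set convergence, tie-breaking, rate of convergence, efficient set, randomized algorithm, infinite horizon optimization, production planning.

## 1. Introduction

Our subject is the doubly infinite program

$$
\begin{aligned}
\text{(P)}\qquad &\text{minimize} && \sum_{j=1}^{\infty} c_j(y_1,\dots,y_j)\\
&\text{subject to} && \sum_{j=1}^{i} a_{ij}(y_1,\dots,y_j)\ge b_i,\quad i=1,2,\dots,\\
&&& y_j\in Y_j\subseteq\mathbb R^{n_j},\quad j=1,2,\dots .
\end{aligned}
$$

Schochetman and Smith [18], building on [15, 16, 17], approach (P) in two stages. First they use the data of $N$ periods to form a set $A(N)$ of candidate solutions, and give conditions under which these sets converge to the optimal set. Then they break ties by taking a point of $A(N)$ nearest to a fixed reference point $p$. These points converge if only one optimal solution is nearest to $p$, as is always the case for convex programs. A related line of work determines when an optimal initial decision can be identified in finite time (see Lortz et al. [12]).

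It is the chosen point, and not the set, that a planner implements. We therefore ask what the second stage costs. *If the sets are within $\varepsilon$ of their limit from horizon $N$ on, how close to its own limit can the point chosen at horizon $N$ be guaranteed to lie?* The difficulty is that $\varepsilon$ depends on data beyond period $N$, so the rule cannot be tuned to it.

Our main result (Theorem 5.2) is that tie-breaking need cost only a constant factor. For every convergent sequence of candidate sets, convex or not, a randomized rule produces points that converge almost surely, with expected error $O(\varepsilon)$. The constant is absolute. The rule still chooses nearest points, but its reference point is one of its own earlier choices.

We also show that neither memory nor randomization can be dispensed with in general. For convex programs with boundedly many variables per period and the weights suggested in [18], the worst-case error is of order $\varepsilon^{1/2}$ for the nearest-point rule, and of order $\varepsilon^{2/3}$ for the best rule without memory. For nonconvex programs, no deterministic rule has a uniform error bound tending to zero with $\varepsilon$.

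Several bodies of work bear on the question. The square root estimate for nearest points in convex sets is classical (Daniel [6], Moreau [13]). For convex sets in $\mathbb R^n$ the Steiner point is Lipschitz in the Hausdorff metric, but its constant, of order $\sqrt n$, cannot be improved, and there is no Lipschitz selection in infinite dimensions (Przesławski and Yost [14]). Work on chasing nested convex bodies [4, 5] bounds total movement, with factors depending on the dimension. Continuous families of nonconvex sets need not have continuous selections at all (Hermes [10]; see also [11]).

Our algorithm organizes the horizons into a random tree, an idea that goes back to Bartal [1]. General tree embeddings lose a factor that grows with the number of points [7] or, online, with the dimension and the number of scales [3]. Constant factors are known for outerplanar graphs given in advance [9]. The closest result we know is that of Freeman and Gartland [8], who show that the Lipschitz free space of a doubling arc of bounded turning is isomorphic to an $L^1$ space. Our construction needs no doubling condition and no knowledge of the future, and it controls whole trajectories.

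As in [18], we make the following standing hypotheses.

**Assumptions.**

(A) Each $Y_j$ is non-empty and compact, with $|y_j|\le r_j$ on $Y_j$.

(B) The functions $a_{ij}$ are continuous, and (P) is feasible.

(C) The functions $c_j$ are continuous, and $\sum_j\|c_j\|_\infty<\infty$.

Section 2 fixes the setting. Section 3 treats rules without memory. Section 4 describes the algorithm, and Section 5 establishes its rate of convergence. Section 6 studies a production planning model, which supplies the remaining lower bounds.

## 2. Mathematical preliminaries

Fix weights $0<\beta_j<1$ with $\sum_j\beta_j^2r_j^2<\infty$. Let $H$ be the Hilbert space with norm and metric

$$\|y\|=\Big(\sum_j\beta_j^2|y_j|^2\Big)^{1/2},\qquad \rho(x,y)=\|x-y\|.$$

Then $Y=\prod_jY_j$ is a compact subset of $H$. The example given in [18] is $\beta_j=1/(jr_j)$, and we call these the *harmonic weights*. We write $D$ for the Hausdorff metric, $X^*$ for the optimal set of (P), and

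$$R_N=\Big(\sum_{j>N}\beta_j^2\Big)^{1/2}.$$

Let $X(N)$ be the set of $y\in Y$ satisfying the first $N$ constraints. A *convergent algorithm* is a sequence of non-empty compact sets $A(N)\subseteq X(N)$ that converges in the metric $D$ to a compact set $A\subseteq X^*$. Its *remaining error* at horizon $N$ is

$$\varepsilon_N=\sup_{M\ge N}D(A(M),A).$$

The principal example arises when (P) is *separable lower staircase*. This means that $c_j$ depends only on $y_j$, and that the $i$th constraint reads $a_{i,i-1}(y_{i-1})+a_{ii}(y_i)\ge b_i$. The *state* of $y$ at $N$ is then $a_{N+1,N}(y_N)$. A point of $X(N)$ is *efficient* if no point of $X(N)$ with the same state at $N$ costs less over the first $N$ periods. Let $\chi(N)$ be the closure of the set of efficient points.

*Reachability* holds if the following is true for every $k$ and every state at $k$ of a feasible solution of (P): given any sequence of states attained on $X(1),X(2),\dots$, the $N$th of them can be feasibly reached from that state, for all large $N$. Under reachability, $\chi(N)\to X^*$ [18, Theorem 5.4].

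An initial segment of an efficient or optimal solution is efficient, since it could otherwise be replaced by a cheaper one. Thus

$$X^*\subseteq\chi(N+1)\subseteq\chi(N),\tag{1}$$

and for this algorithm $\varepsilon_N=D(\chi(N),X^*)$.

A *tie-breaking rule* chooses $x(N)\in A(N)$ knowing $Y$, the weights, the sets $A(1),\dots,A(N)$ and the data of the first $N$ periods. It is *memoryless* if $x(N)=s_N(A(N))$ for fixed maps $s_N$. Let $\omega$ be a nondecreasing function. A rule has *modulus* $\omega$ on a class of programs if, for each program in the class, $x(N)$ converges to some $x^*$ and $\rho(x(N),x^*)\le\omega(\varepsilon_N)$ for all $N$.

The next estimate is a form of the classical one in [6, 13].

**Lemma 2.1.** *Let $K,K'\subseteq H$ be non-empty and compact, with $K$ convex and $D(K,K')\le\varepsilon$. Let $x\in K$ and $x'\in K'$ be nearest to $p$, and put $g=\|p-x\|$. Then*

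$$\|x-x'\|^2\le4g\varepsilon+\varepsilon^2.$$

**Proof.** We have $\langle p-x,y-x\rangle\le0$ for all $y\in K$, and $x'$ is within $\varepsilon$ of $K$. Hence $\langle p-x,x'-x\rangle\le g\varepsilon$. Also $\|p-x'\|\le g+\varepsilon$. Substitute these bounds in the identity

$$\|x-x'\|^2=\|p-x'\|^2-g^2+2\langle p-x,x'-x\rangle.\qquad\square$$

## 3. Tie-breaking without memory

When the limit set is convex, Lemma 2.1 shows that the nearest-point rule has error $O(\varepsilon_N^{1/2})$. We will see in Theorem 6.2 that this exponent is attained. A better exponent is available to other memoryless rules.

**Theorem 3.1.** *Suppose the $n_j$ are bounded and $\beta_jr_j\le j^{-a}$, where $a>1/2$. There are a constant $c$ and a map $s$, assigning to each non-empty compact subset of $Y$ one of its points, such that*

$$\rho(s(A'),s(A))\le c\,D(A',A)^{2a/(2a+1)}$$

*whenever $A$ is convex.*

**Proof.** See the Appendix. $\square$

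For the harmonic weights the exponent is $2/3$. We now show that it cannot be improved, even for linear programs with four variables per period.

**Theorem 3.2.** *Let $Y_j=[-1,1]^4$ for all $j$, and put $\mu_n=\min_{j\le n}\beta_j$. Suppose a memoryless rule, applied to the sets $\chi(N)$, has modulus $\omega$ on the lower staircase linear programs that satisfy reachability. Then*

$$\omega(9\mu_n/\sqrt n)\ge\mu_n/2,\qquad n=1,2,\dots .$$

*In particular, whatever the weights, $\omega(\varepsilon)/\varepsilon$ is unbounded as $\varepsilon\to0$. If $\beta_j=1/(2j^a)$, then $\omega(\varepsilon)\ge c\,\varepsilon^{2a/(2a+1)}$ for some $c>0$ and all small $\varepsilon$.*

**Proof.** Fix $n$. Choose $0<\tau\le1/n$ and $L>n$ so that

$$\tau(2n+1)R_0+4R_L\le\mu_n/\sqrt n.\tag{2}$$

Write the variables as $y_j=(\mu_n\xi_j/\beta_j,\ \tau w_j,\ \tau\lambda_j,\ e_j)$.

Let $\sigma^0,\sigma^1\in\{-1,1\}^n$ differ in exactly one coordinate, and label them so that $\sigma^0$ has an even number of minus signs. For $b\in\{0,1\}$, consider the program that minimizes $\sum_j2^{-j}e_j$ subject to $e_j\ge0$, $0\le\lambda_j\le1$, $w_0=0$ and

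$$
\begin{aligned}
&(\xi_j,\ w_j-w_{j-1},\ \lambda_j)\in\operatorname{conv}\{(\xi,\sigma^l_j\xi,l):|\xi|\le1,\ l=0,1\}, && j\le n,\\
&w_n\ge n/2,\\
&\xi_j=w_j=0, && j>n,\\
&|\lambda_j-\lambda_{j-1}|\le e_j, && j\ge2,\\
&\lambda_j=b, && j>L.
\end{aligned}
$$

This is a lower staircase linear program. After period $n$ its state is given by $\lambda_N$. After period $L$ there is only one feasible state, so reachability holds.

For $N>n$ every feasible state can be reached at zero cost. Indeed, take $\xi=\sigma^l$ and $\lambda_j\equiv l$, or a convex combination of these two solutions. Hence $\chi(N)$ consists of the points of $X(N)$ with zero cost through period $N$. This has two consequences.

First, $\chi(L)$ does not depend on $b$.

Second, for $N>L$ the points of $\chi(N)$ have $\lambda_j=b$ for $j\le N$, and

$$\xi\in[-1,1]^n,\qquad w_j=\sum_{l\le j}\sigma^b_l\xi_l\quad(j\le n),\qquad\langle\sigma^b,\xi\rangle\ge n/2.$$

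Since $\sigma^b$ determines $b$, these sets depend on $\sigma^b$ but not on the neighbor with which it was paired. The limit of the rule is therefore a function $x^*(\sigma^b)$ of $\sigma^b$ alone. Let $\xi(\sigma^b)$ denote its $\xi$-part.

Any point of $\chi(L)$ satisfies $\langle\sigma^b,\xi\rangle\ge n/2-2$. Moving $\xi$ at most a fraction $4/n$ of the way to $\sigma^b$ restores the inequality $\langle\sigma^b,\xi\rangle\ge n/2$, and changes $\xi$ by at most $8/\sqrt n$. Adjusting the other variables to obtain a point of $X^*$ contributes at most the left side of (2) to the distance. Thus $\varepsilon_L\le9\mu_n/\sqrt n$ for both values of $b$. The rule makes the same choice at horizon $L$ in both programs, so

$$\mu_n|\xi(\sigma^0)-\xi(\sigma^1)|\le2\,\omega(9\mu_n/\sqrt n).\tag{3}$$

Finally, $\langle\sigma,\xi(\sigma)\rangle\ge n/2$ for every sign vector $\sigma$. For some $i$, the average of $\sigma_i\xi_i(\sigma)$ over all $\sigma$ is therefore at least $1/2$. Pairing the vectors that differ only in coordinate $i$, we find a pair with $|\xi_i(\sigma^0)-\xi_i(\sigma^1)|\ge1$. Now (3) gives the first assertion. The others follow from it and the monotonicity of $\omega$. $\square$

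**Remark.** Randomization alone does not help. If $s_N(A)$ is random, with a law depending only on $N$ and $A$, the same proof applies to the means of the choices and bounds the expected error from below.

## 4. A tie-breaking algorithm with memory

There are two obvious ways to choose $x(N)$. If we take the point nearest to $x(N-1)$, then each move is small, but the moves may accumulate. If we take the point nearest to a fixed reference point, then nothing accumulates, but a small change in the set may cause a large move. Our algorithm normally does the first. At random moments, when a good deal of movement has occurred without much net change in the sets, it returns to an earlier reference point.

In this section and in Theorem 5.1, the $A(N)$ may be arbitrary non-empty compact subsets of any metric space. For $i\le j$, put

$$d(i,j)=\max_{i\le k,l\le j}D(A(k),A(l)).$$

We call the passage from horizon $n-1$ to horizon $n$ *step $n$*, and write $\delta_n=d(n-1,n)$. An *interval* is a set of steps $(i,j]=\{i+1,\dots,j\}$, and its *size* is $d(i,j)$. Size is monotone under inclusion, and $d(i,k)\le d(i,j)+d(j,k)$ for $i\le j\le k$. Hence an interval covered by finitely many intervals has size at most the sum of their sizes. For a function $f$ of the steps and a set $I$ of steps, we write $f(I)=\sum_{n\in I}f(n)$.

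For each integer $m$, called a *level*, the *window* $W_m(n)$ is the longest interval $(i,n]$ of size at most $2^m$. It is empty if $\delta_n>2^m$.

We pass the amount $\delta_n$ upward through the levels, allowing level $m$ to transmit at most $2^{m+2}$ in any of its windows. Formally, define $t_m(n)$ by induction on $n$ and, for fixed $n$, on $m$. If $\delta_n=0$, let $t_m(n)=0$ for all $m$. Otherwise let

$$
t_m(n)=\begin{cases}
\delta_n, & 2^m<\delta_n,\\[2pt]
\min\big\{t_{m-1}(n),\ 2^{m+2}-t_m(W_m(n)\setminus\{n\})\big\}, & 2^m\ge\delta_n.
\end{cases}
$$

The amount *retained* by level $m$ is $q_m(n)=t_{m-1}(n)-t_m(n)$. None of these quantities is random.

**Lemma 4.1.**

(i) *We have $0\le t_m(n)\le t_{m-1}(n)\le\delta_n$. Moreover $t_m(I)\le2^{m+2}$ for every interval $I$ of size at most $2^m$.*

(ii) *If $q_m(n)>0$, then $n\in W_m(n)$ and $t_m(W_m(n))=2^{m+2}$.*

(iii) *For each $n$, only finitely many $q_m(n)$ are nonzero.*

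**Proof.** Since $W_m(n)\setminus\{n\}\subseteq W_m(n-1)$, induction on $n$ shows that $t_m(n)\ge0$ and $t_m(W_m(n))\le2^{m+2}$. An interval $(i,j]$ of size at most $2^m$ lies in $W_m(j)$, which gives (i).

If $q_m(n)>0$, then $0<\delta_n\le2^m$ and the minimum is attained by its second term. This is (ii). It also gives $\delta_n\le2^m\le(\delta_2+\dots+\delta_n)/4$, and (iii) follows. $\square$

Now let $U$ be uniformly distributed on $[0,1)$. We say that level $m$ *signals* at step $n$ if

$$\big\lfloor U+2^{-m}q_m((1,n])\big\rfloor>\big\lfloor U+2^{-m}q_m((1,n-1])\big\rfloor .$$

A signal requires $q_m(n)>0$. Since $\mathbb E\lfloor U+c\rfloor=c$ for every real $c$, each interval $I$ satisfies

$$\Pr(\text{level } m\text{ signals in } I)\le2^{-m}q_m(I).\tag{4}$$

Also, for every value of $U$,

$$q_m(I)<2^m\quad\text{if level } m\text{ does not signal in } I.\tag{5}$$

The algorithm gives each horizon $n\ge2$ a *parent* $\pi(n)<n$. The *chain* of $n$ is $\Gamma(n)=\{n,\pi(n),\pi(\pi(n)),\dots,1\}$. Ties among nearest points are settled in any fixed manner.

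**Tie-Breaking Algorithm.**

*Step 1.* Draw $U$. Choose any $x(1)\in A(1)$, and set $n=2$.

*Step 2.* If no level signals at step $n$, set $\pi(n)=n-1$. Otherwise let $m$ be the highest level that signals, and let $\pi(n)$ be the least $u\in\Gamma(n-1)$ with $d(u,n)\le2^m$.

*Step 3.* Let $x(n)$ be a point of $A(n)$ nearest to $x(\pi(n))$. Increase $n$ by one and return to Step 2.

By Lemma 4.1(ii), $u=n-1$ is always eligible in Step 2. The choice $x(n)$ depends only on $A(1),\dots,A(n)$ and $U$. As a function of $U$ it is piecewise constant, with finitely many pieces. Step 3 ensures that

$$\rho(x(\pi(n)),x(n))\le d(\pi(n),n).\tag{6}$$

The intervals $(\pi(v),v]$, for $v\in\Gamma(j)\setminus\{1\}$, partition $(1,j]$. We call them the *links* of $\Gamma(j)$.

**Lemma 4.2.** *Let $n\le j$.*

(i) *$\Gamma(j)\cap[1,n]\subseteq\Gamma(n)$.*

(ii) *If level $m$ signals at step $n$, then $W_m(n)$ meets at most two links of $\Gamma(j)$.*

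**Proof.** Part (i) follows by induction from

$$\Gamma(n)=\{n\}\cup\big(\Gamma(n-1)\cap[1,\pi(n)]\big).$$

For (ii), write $W_m(n)=(i,n]$, and suppose $u\in\Gamma(j)$ with $i\le u<n$. By (i), $u\in\Gamma(n)$, so that $u\in\Gamma(n-1)$ and $u\le\pi(n)$. But $d(u,n)\le2^m$, so $u$ was eligible in Step 2, and hence $\pi(n)\le u$. Thus $\Gamma(j)$ has at most one element in $[i,n-1]$. Steps $l$ and $l+1$ lie in different links only if $l\in\Gamma(j)$, and the claim follows. $\square$

The next lemma is the heart of the matter. It says that moves do not accumulate along a chain, for any value of $U$. The proof is a covering argument of Vitali type.

**Lemma 4.3.** *If $u\in\Gamma(j)$ and $d(u,j)\le2^k$, then the links of $\Gamma(j)$ contained in $(u,j]$ have total size at most $38\cdot2^k$. Consequently*

$$\rho(x(u),x(j))\le38\cdot2^k.$$

**Proof.** Put $J=(u,j]$. For $m\le k$, an *$m$-window* will mean a window $W_m(n)$ such that $n\in J$ and level $m$ signals at $n$. There are finitely many such windows in all. Let $V_{k+1}$ be the set of integers not exceeding $u$, and for $m\le k$ let $V_m$ be the union of $V_{k+1}$ and all $l$-windows with $m\le l\le k$.

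For each $m\le k$, choose a maximal family of $m$-windows that are disjoint from each other and from $V_{m+1}$. Let $h_m$ be their number, and put

$$\nu_m=1+\sum_{l=m}^kh_l,\qquad\Lambda=\sum_{m\le k}2^mh_m.$$

Summing geometric series gives

$$\sum_{m\le k}2^m\nu_m=2^{k+1}+2\Lambda.\tag{7}$$

By maximality, each $m$-window meets $V_{m+1}$ or a chosen $m$-window. Downward induction then shows that $V_m$ consists of at most $\nu_m$ maximal runs of consecutive integers. The first run contains $V_{k+1}$, so $J\setminus V_m$ is a union of at most $\nu_m$ intervals. Level $m$ signals in none of them. By (5),

$$q_m(J\setminus V_m)\le2^m\nu_m.\tag{8}$$

Let $F$ be the set of steps of $J$ that lie in no $V_m$. The chosen windows of all levels, together with $F$, are pairwise disjoint subsets of $J$.

If $n$ lies in a chosen $m$-window, then $n\notin V_l$ for $l>m$, and

$$t_m(n)=t_k(n)+\sum_{m<l\le k}q_l(n).$$

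If $n\in F$, then $n\notin V_l$ for all $l$, and

$$\delta_n=t_k(n)+\sum_{l\le k}q_l(n).$$

Add these identities over all such $n$. By Lemma 4.1(ii), each chosen $m$-window contributes exactly $2^{m+2}$ to the left side. Using Lemma 4.1(i), (7) and (8), we obtain

$$4\Lambda+\delta(F)\le t_k(J)+\sum_{l\le k}q_l(J\setminus V_l)\le2^{k+2}+2^{k+1}+2\Lambda.$$

That is,

$$\delta(F)+2\Lambda\le6\cdot2^k.\tag{9}$$

We next cover $J\setminus F$. The runs of $V_{m+1}$ and the chosen $m$-windows number at most $\nu_m$. For each of these sets, consider the $m$-windows that meet it, and keep one that extends farthest to the left and one that extends farthest to the right. The kept and chosen $m$-windows cover $V_m\setminus V_{m+1}$. By (7), $J\setminus F$ is therefore covered by windows of total size at most

$$\Lambda+2(2^{k+1}+2\Lambda)=2^{k+2}+5\Lambda.$$

Each link in $J$ is covered by its own steps in $F$ and by the windows of this cover that meet it. By Lemma 4.2(ii), no window is used for more than two links. The total size of the links is thus at most

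$$\delta(F)+2^{k+3}+10\Lambda,$$

which is at most $38\cdot2^k$ by (9). The last assertion follows from (6). $\square$

## 5. Solution convergence at the rate of set convergence

We first show that, over any range of horizons, the chosen points move on average no more than a fixed multiple of the movement of the sets. We have not tried to optimize the constant.

**Theorem 5.1.** *For any sequence of non-empty compact sets in a metric space, and all $i\le j$, the Tie-Breaking Algorithm satisfies*

$$\mathbb E\max_{i\le n\le j}\rho(x(i),x(n))\le1140\,d(i,j).$$

**Proof.** Let $I=(i,j]$. If $d(i,j)=0$, then no level signals in $I$, and $x(n)=x(i)$ throughout. Otherwise choose $k$ with $2^{k-1}<d(i,j)\le2^k$. Let $M$ be the least integer that is at least $k$ and at least every level that signals in $I$. By (4) and Lemma 4.1(i),

$$\mathbb E\,2^M\le2^k+\sum_{m>k}q_m(I)\le2^k+t_k(I)\le5\cdot2^k\le10\,d(i,j).\tag{10}$$

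Let $u$ be the least element of $\Gamma(i)$ with $d(u,i)\le2^M$. We claim that $u\in\Gamma(n)$ for $i\le n\le j$.

If not, let $n$ be the first horizon at which this fails. Then $\pi(n)<u$, so some level signals at $n$, and hence $d(\pi(n),n)\le2^M$. By Lemma 4.2(i),

$$\pi(n)\in\Gamma(n-1)\cap[1,i]\subseteq\Gamma(i).$$

Since $d(\pi(n),i)\le2^M$, this contradicts the choice of $u$.

For $i\le n\le j$ we have $d(u,n)\le2^M+2^k\le2^{M+1}$. Two applications of Lemma 4.3 give

$$\rho(x(i),x(n))\le\rho(x(u),x(i))+\rho(x(u),x(n))\le(38+76)\,2^M.$$

Take expectations and use (10). $\square$

We return to (P) for our main result.

**Theorem 5.2 (rate-preserving tie-breaking).** *Let $\{A(N)\}$ be any convergent algorithm for* (P). *For almost every $U$, the points $x(N)$ converge to an optimal solution $x^*=x^*(U)$, and*

$$\mathbb E\,\rho(x(N),x^*)\le2280\,\varepsilon_N,\qquad N=1,2,\dots .$$

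*If* (P) *is separable lower staircase, reachability holds and $A(N)=\chi(N)$, then*

$$\mathbb E\,\rho(x(N),x^*)\le1140\,D(\chi(N),X^*).$$

**Proof.** For $j\ge N$ we have $d(N,j)\le2\varepsilon_N$. By Theorem 5.1 and monotone convergence,

$$\mathbb E\sup_{n\ge N}\rho(x(N),x(n))\le2280\,\varepsilon_N.$$

The diameter of $\{x(n):n\ge N\}$ is nonincreasing in $N$, and its mean tends to zero. It therefore tends to zero almost surely, so that $\{x(N)\}$ is almost surely a Cauchy sequence. Its limit belongs to $A\subseteq X^*$ and satisfies the stated bound. For the efficient sets, (1) gives the sharper estimate $d(N,j)\le D(\chi(N),X^*)$. $\square$

Theorem 5.2 applies to integer programs as it stands, and it does not require a reference point with a unique nearest optimal solution. When the limit is convex, the randomness can be averaged away.

**Corollary 5.3.** *Suppose the limit set $A$ is convex. Let $p(N)=\mathbb E\,x(N)$, and let $\bar x(N)$ be a point of $A(N)$ nearest to $p(N)$. This deterministic rule converges to a point $\bar x\in A$, and*

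$$\rho(\bar x(N),\bar x)\le2282\,\varepsilon_N.$$

**Proof.** Put $\bar x=\mathbb E\,x^*$, which lies in $A$ by convexity. Then $\|p(N)-\bar x\|\le2280\,\varepsilon_N$. Distance to $A$ is a convex function, so $p(N)$ is within $\varepsilon_N$ of $A$, and hence within $2\varepsilon_N$ of $A(N)$. $\square$

Here $p(N)$ is a finite weighted average, and the sets $A(N)$ need not be convex. Thus the nearest-point rule of [18] attains the rate of the sets once its reference point is allowed to move.

**Remark.** One case of the corollary has a classical shortcut. Suppose every $A(N)$ is convex and contains $A$. Projecting each choice onto the next set never increases its distance from any point of $A$ (Fejér monotonicity [2]), and this gives error at most $2\varepsilon_N$. For convex programs the shortcut applies to the closed convex hulls of the exact efficient sets. It needs both convexity and containment. Containment may be lost when terminal states are fixed or placed on a grid, or when the subproblems are solved inexactly.

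**Remark.** The proof of Theorem 5.1 uses only the triangle inequality. It therefore applies equally when distance is measured on the first $k$ decisions alone. Note also that these results are rates and not stopping rules. To certify a given accuracy one still needs a bound on $\varepsilon_N$.

## 6. An application to production planning

A plant chooses in each period a vector $z_j\in[0,1]^2$ of two outputs. The vector must lie in an operating region $K_j$. The regions are non-empty and compact, and they shrink over time as limits on the process tighten:

$$K_1\supseteq K_2\supseteq\cdots,\qquad K_\infty=\bigcap_jK_j.$$

The plant pays for changes in its output. With discount factor $0<\alpha<1$, the problem is

$$
\begin{aligned}
\text{(Q)}\qquad&\text{minimize}&&\sum_{j=1}^\infty\alpha^je_j\\
&\text{subject to}&&|z_j-z_{j-1}|_\infty\le e_j,\quad j=2,3,\dots,\\
&&&z_j\in K_j,\quad y_j=(z_j,e_j)\in[0,1]^3,\quad j=1,2,\dots .
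\end{aligned}
$$

The condition $z_j\in K_j$ may be written as $-\operatorname{dist}(z_j,K_j)\ge0$, or by linear inequalities if $K_j$ is a polygon. So (Q) is separable lower staircase, with state $z_N$. Reachability holds, because any admissible output can follow any other. The weights $\beta_j$ are arbitrary but fixed.

**Lemma 6.1.** *For* (Q),

$$\chi(N)=\{y\in Y:z_1=\dots=z_N\in K_N,\ e_1=\dots=e_N=0\},$$

*and $X^*$ consists of the constant plans with output in $K_\infty$ and zero cost. Moreover,*

$$R_N\le\varepsilon_N\le R_0\,D(K_N,K_\infty)+\sqrt3\,R_N.$$

**Proof.** Each state in $K_N$ is reached at zero cost by the constant plan, and by no other. The description of $X^*$ follows in the same way. For the upper bound, move the constant output to a nearest point of $K_\infty$ and adjust the variables after period $N$. For the lower bound, take $e_j=1$ for all $j>N$. $\square$

No rule, randomized or not, can improve on Theorem 5.2 by more than a constant factor in the worst case. Indeed, let $K_j=\{z,z'\}$ through period $N$, and let either point be removed thereafter. For one of these two continuations, the expected error at $N$ is at least $R_0|z-z'|/2$. For large $N$ this is nearly $\varepsilon_N/2$.

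We next show that the nearest-point rule really loses a square root. Write $z=(u,w)$, and think of $w$ as a by-product that is being phased out. Put $\theta_N=(R_N/R_0)^{1/2}$ and

$$K_N=\{(u,w)\in[0,1]^2:w\le\theta_Nu,\ w\le\theta_N^2\}.$$

Then (Q) is a linear program, and $K_\infty=[0,1]\times\{0\}$.

**Theorem 6.2.** *For this program, $R_N\le\varepsilon_N\le3R_N$. The nearest-point rule with reference point $p_j=(0,1,0)$, $j=1,2,\dots$, has error of exact order $\varepsilon_N^{1/2}$.*

**Proof.** Since $D(K_N,K_\infty)=\theta_N^2=R_N/R_0$, the first assertion follows from Lemma 6.1.

The output in the point of $\chi(N)$ nearest to $p$ is the projection of $(0,1)$ onto $K_N$, namely

$$(\theta_N,\theta_N^2)/(1+\theta_N^2).$$

The output in the limit is $(0,0)$. The error is therefore at least $\beta_1\theta_N/2$. Lemma 2.1 gives the matching upper bound. $\square$

With the harmonic weights, $R_N$ is of order $N^{-1/2}$. In this example the nearest-point rule then has error of order $N^{-1/4}$. The rule of Theorem 3.1 has error $O(N^{-1/3})$, and that of Corollary 5.3 has error $O(N^{-1/2})$.

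Finally, suppose the operating regions may be nonconvex, as when the plant has separate modes of operation. Theorem 5.2 still applies, but randomization becomes essential. The construction is in the spirit of the examples of Hermes [10].

**Theorem 6.3.** *No deterministic tie-breaking rule for the sets $\chi(N)$ has a modulus $\omega$ with $\lim_{\varepsilon\to0}\omega(\varepsilon)=0$ on the class of all programs* (Q).

**Proof.** Suppose some rule does. Choose $0<\eta'<\eta<1/4$, and then $N_0$, so that

$$2\omega(2R_0\eta)<\beta_1/4,\qquad2\omega(2R_0\eta')<\beta_1\eta,\qquad\sqrt3\,R_{N_0}\le R_0\eta'.$$

For $j\le N_0$, let $K_j$ be the union of the two circles with center $(\frac12,\frac12)$ and radii $\frac12$ and $\frac12-\eta$. Let $z(N)$ be the first-period output in the plan chosen at horizon $N$, and let $C$ be the circle containing $z(N_0)$.

In the periods after $N_0$, remove from $C$ a growing open arc centered at $z(N_0)$. Extend the arc by at most $\eta'$ at each end in each period, until it becomes a semicircle in some period $N_1$. Keep the region fixed thereafter.

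Let $N_0\le N<N_1$, and consider the program that agrees with this one through period $N+1$ and keeps the region $K_{N+1}$ forever. The rule makes the same choices in both programs at horizons $N$ and $N+1$. In the modified program, Lemma 6.1 gives $\varepsilon_{N+1}\le\varepsilon_N\le2R_0\eta'$. Both choices are therefore within $\omega(2R_0\eta')$ of the same limit, so

$$|z(N)-z(N+1)|<\eta.$$

The circles are a distance $\eta$ apart, so by induction $z(N)$ stays on $C$. Thus $z(N_1)$ lies on the remaining semicircle, and $|z(N_1)-z(N_0)|>1/4$.

In the original program, however, every removed point is within $\eta$ of the other circle. Hence $\varepsilon_{N_1}\le\varepsilon_{N_0}\le2R_0\eta$, and

$$\beta_1|z(N_1)-z(N_0)|\le2\omega(2R_0\eta)<\beta_1/4.$$

This is a contradiction. $\square$

## Appendix

We prove Theorem 3.1 by averaging projections over Gaussian perturbations in subspaces of increasing dimension. Averaging of this kind underlies the Steiner point, and perturbed projections also appear in [5].

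**Proof of Theorem 3.1.** For $k\ge0$, let $G_k\subseteq H$ be the subspace of sequences that vanish after period $2^k$. Let $P_k$ be the orthogonal projection onto $G_k$, with $P_{-1}=0$. By hypothesis, there is a constant $c_0$ such that

$$\dim G_k\le c_02^k,\qquad\|y-P_{k-1}y\|\le T_k:=c_02^{-k(a-1/2)}$$

for all $y$ in the closed convex hull $\widehat Y$ of $Y$. Let $Z_k$ be a centered isotropic Gaussian vector in $G_k$ with $\mathbb E\|Z_k\|^2=T_k^2$.

Given a non-empty compact convex set $K\subseteq\widehat Y$, let $\Pi_k$ be the nearest-point map onto $P_kK$. Define

$$p_{-1}=0,\qquad p_k=\mathbb E\,\Pi_k(p_{k-1}+Z_k).$$

Then $p_k\in P_kK$, and $p_{k-1}$ is within $T_k$ of $P_kK$. Write $z=p_{k-1}+Z_k$ and $g=\operatorname{dist}(z,P_kK)$. We have $(\mathbb E g^2)^{1/2}\le2T_k$, and so

$$\|p_k-p_{k-1}\|=\|\mathbb E(\Pi_kz-z)\|\le2T_k.\tag{11}$$

Hence $p_k$ converges to a point $\psi(K)\in K$.

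Let $K'$ be a second such set, with $D(K,K')\le\varepsilon$, and use primes for its associated objects. We claim that

$$\|p_k-p'_k\|\le\|p_{k-1}-p'_{k-1}\|+4\min\big\{\sqrt{\varepsilon T_k},\ \varepsilon\sqrt{\dim G_k}\big\}.\tag{12}$$

If $T_k<\varepsilon$, this follows from (11). Suppose then that $T_k\ge\varepsilon$. Since $\Pi'_k$ is nonexpansive, it suffices to bound

$$\Delta=\|\mathbb E(\Pi_kz-\Pi'_kz)\|.$$

By Lemma 2.1,

$$\Delta^2\le4\varepsilon\,\mathbb Eg+\varepsilon^2\le9\varepsilon T_k.$$

For the second bound, put $g'=\operatorname{dist}(z,P_kK')$ and $\varphi=(g'^2-g^2)/2$. As a function of $z\in G_k$, $\varphi$ has gradient $\Pi_kz-\Pi'_kz$. Since $|g-g'|\le\varepsilon$, we have $|\varphi|\le\varepsilon(2g+\varepsilon)/2$, and thus $(\mathbb E\varphi^2)^{1/2}\le\frac52\varepsilon T_k$. Each coordinate of $Z_k$ has variance $T_k^2/\dim G_k$. Gaussian integration by parts, followed by the Cauchy–Schwarz inequality in each unit direction, gives

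$$\Delta=\frac{\dim G_k}{T_k^2}\,\|\mathbb E(\varphi Z_k)\|\le\frac{\sqrt{\dim G_k}}{T_k}\,(\mathbb E\varphi^2)^{1/2}\le\tfrac52\,\varepsilon\sqrt{\dim G_k}.$$

This proves (12).

Now sum (12) over $k$. Use the second term of the minimum when $2^k\le\varepsilon^{-2/(2a+1)}$, and the first term otherwise. Both sums are dominated by geometric series, and we obtain

$$\|\psi(K)-\psi(K')\|\le c_1\varepsilon^{2a/(2a+1)},$$

with $c_1$ depending only on $a$ and $c_0$.

Finally, for a non-empty compact set $A'\subseteq Y$ with closed convex hull $K'$, let $s(A')$ be a point of $A'$ nearest to $\psi(K')$. If $A$ is convex, then $s(A)=\psi(A)$. Put $\varepsilon=D(A',A)$. Then $D(K',A)\le\varepsilon$, and every point of $K'$ is within $2\varepsilon$ of $A'$. Therefore

$$\rho(s(A'),s(A))\le2\varepsilon+c_1\varepsilon^{2a/(2a+1)}.$$

Since $\varepsilon$ is at most the diameter of $Y$, the theorem follows. $\square$
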